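# Adaptive Anchors Are as Robust as the Full Distance Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

In structured Euclidean distance geometry, a configuration of $T$ points in $\mathbb R^d$ is recovered from the distances measured by a few anchor nodes. Known guarantees against outliers use uniformly random anchors, incoherence, and some trusted measurements. We show that adaptive anchor selection removes all three requirements and loses nothing in robustness. Suppose that at most $k$ distances at each point are corrupted, and that $k$ is below the unique decoding radius of the full distance matrix of the configuration. Then $O(d\log k)+C_d$ anchors recover the configuration exactly, in polynomial time for fixed $d$. This holds for every configuration, however degenerate, and the number of anchors does not depend on $T$. We prove that $\Omega(d\log k)$ anchors are necessary. We also show that deterministic selection needs $\Theta(dk)$ anchors and that nonadaptive selection needs $\Omega(T/k)$.

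## 1 Introduction

The *Euclidean Distance Geometry* (EDG) problem asks for a point configuration given some of its pairwise distances. In sensor localization and molecular conformation, measuring all pairs is expensive and some measurements are grossly wrong. A natural way to reduce the cost is to make $m$ of the $T$ points *anchors* and to measure only the distances involving them. This reveals $m$ rows of the *Euclidean Distance Matrix* (EDM).

Kundu, Tasissa and Cai [1] gave recovery guarantees for this design under sparse outliers. Their anchors are uniformly random, and the anchor-anchor block and the row of a central node must be exact. The outlier fraction is $O(1/(d\mu^2\kappa^2))$, where $\mu$ and $\kappa$ are the incoherence and the condition number of the EDM. The required number of anchors grows with both $\mu$ and $T$. They leave two questions for future work: how adaptive anchor selection affects robustness, and whether the central node can be dispensed with.

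Behind both questions is a more basic one: *how much robustness is lost by measuring only a few rows?* Every configuration has its own outlier limit, beyond which even the full matrix is ambiguous. It seems unlikely that a few rows could reach this limit. The geometry may depend on a handful of points that a uniform sample misses. Outliers can disguise ordinary points as members of this handful. Near the limit, a false configuration can fit the data almost exactly as well as the true one. We show that logarithmically many well-chosen rows nevertheless reach the limit.

**Related work.** The anchor model was developed in [2, 3]. For the fully observed EDM, Deng and Wang [4] tolerate an outlier fraction $O(1/(\mu d\kappa^2))$. Robust CUR decomposition [5] reads few rows and columns, but it also assumes incoherence. Adaptive sampling weakens incoherence assumptions in matrix completion [6], and randomly pivoted Cholesky [7] needs none. Neither result allows adversarial outliers in every row. Benjamini and Tzalik [8] recover configurations from random uncorrupted distances, assuming that no hyperplane holds most of the points. The works [9, 10, 11] give parameterized and approximation algorithms for repairing a distance matrix. They take the whole matrix as input and budget the total number of changes.

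Our selection rule is a redundant version of pivoted Cholesky, and random pivots also appear in [10]. Lemma 1 combines Forster's scaling [12], Connelly's stress matrices [13], and a certificate of the kind used in [14]. Lemma 6 uses the standard packing argument for classes of bounded VC dimension [15].

**Main contributions.** Let $k$ bound the number of outliers at each point.

- We prove that $O(d\log k)+C_d$ adaptive anchors recover any configuration up to the unique decoding radius of its full EDM. No incoherence, conditioning, general position or trusted measurement is assumed.
- We prove that the term $d\log k$ is optimal, and that both adaptivity and randomness are needed to achieve it.
- We give a simple variant with $O(d\log(2dk))$ anchors and nearly linear running time. It applies when every hyperplane misses at least $20(d+1)^2k$ points.

## 2 Preliminaries

**Notation.** A configuration is a list $P=(p_1,\dots,p_T)$ of points in $\mathbb R^d$, not necessarily distinct. Its EDM has entries $D(P)_{ij}=\|p_i-p_j\|^2$. Two configurations are *congruent* if their EDMs are equal, and recovery always means recovery up to congruence. We write $\|w\|_0$ for the number of nonzero entries of a vector and $\|A\|_\infty$ for the largest absolute entry of a matrix. For symmetric matrices, let
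$$\rho(A,B)=\max_j\|(A-B)e_j\|_0 .$$
A *flat* is an affine subspace. The letters $c,C$ denote absolute constants, and $C_d$ denotes a constant depending only on $d$. Their values may change from line to line.

**Structured measurements.** The reported squared distances form a symmetric matrix $Y$ with zero diagonal and
$$\rho(Y,D(P))\le k,\qquad k\ge1 .$$
The positions and values of the outliers are arbitrary. They may depend on $P$ and on the algorithm, but they are fixed before its random choices are made. The algorithm knows $T$, $d$ and $k$. Selecting $i$ as an anchor reveals row $i$ of $Y$, and each selection may depend on the rows already seen.

Define
$$\delta(P)=\min\{\rho(D(Q),D(P)) : Q\in(\mathbb R^d)^T,\ D(Q)\ne D(P)\}.$$
If $2k<\delta(P)$, the full matrix $Y$ determines $P$ by the triangle inequality. Suppose instead that $2k>\delta(P)$, and take a minimizer $Q$. By Vizing's theorem, the pairs on which the two EDMs differ split into $2k$ matchings. Copying $D(Q)$ on $k$ of them and $D(P)$ elsewhere gives a matrix within $k$ of both. Thus, apart from the borderline case $2k=\delta(P)$, the condition $2k<\delta(P)$ is exactly the limit for the full matrix.

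**Anchor-centric operators.** Let $\{p_b\}_{b\in B}$ be affinely independent and let $y\in\mathbb R^B$. There is a unique $x$ in the affine hull of these points for which $y_b-\|x-p_b\|^2$ does not depend on $b$. We call $x=\phi_B(y)$ the *foot* and the common value $\eta_B(y)$ the *height*. The map $\phi_B$ is affine. If $y$ lists the true squared distances to a point $z$, then the foot is the projection of $z$ onto the hull and the height is the squared distance from $z$ to the hull. In that case
$$\|x-z\|^2=\|x-\phi_B(y)\|^2+\eta_B(y)\quad\text{for every $x$ in the hull.}\tag{1}$$

An index set is *$t$-packed* if it is a disjoint union of $t$ nonempty affinely independent sets with the same affine hull. We call these sets its *bases*. An index $i$ is *pinned* by a set $W$ if $p_i$ lies in the hull of some $t$-packed subset of $W$.

## 3 Proposed approach

Algorithm 1 has two phases. The first recovers all distances except those within a set of $O(dk)$ points. The second narrows the remaining geometry down to a bounded list and then identifies the true member.

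> **Algorithm 1: Robust EDG with adaptive anchors**
> 1. Run Algorithm 2 with $s=\min\{k,\lceil2\log_2(1000(d+1)k)\rceil\}$ and $M=50(d+1)k$.
> 2. Form the reduced instance.
> 3. If $k<k_0(d)$, read all of its rows and decode by exhaustive search. Otherwise run steps (a)–(d) below.
> 4. Output a configuration realizing the recovered distances.

> **Algorithm 2: Redundant pivoting with parameters $s,M$**
> 1. Set $t=8s+1$ and $W=\emptyset$.
> 2. Find every $X\subseteq W$ that admits a $t$-packed configuration $Q$ in $\mathbb R^d$ with $\rho(D(Q),Y|_{X\times X})\le s$.
> 3. For each such $X$, compute the foot and height of every point by majority over the $t$ bases. Mark the points of height zero as pinned.
> 4. If at most $M$ indices outside $W$ are unmarked, stop. Otherwise add a uniformly random one of them to $W$, read its row, and return to Line 2.

Here $k_0(d)$ is a sufficiently large constant. A run that exceeds the anchor budget of Theorem 1 is aborted.

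**Phase I.** Pivoted Cholesky selects a point outside the hull of the current anchors. Algorithm 2 selects a point outside every flat that the anchors span $t$ times over. This redundancy makes the test immune to outliers, yet the procedure stops after at most $t(d+1)$ selections.

At the end, the true rows of all pinned points are known. Let $U$ be the set of unpinned indices. The *reduced instance* consists of $U$ together with $8k+1$ virtual copies of each point in an affine basis of the pinned points. If no point is pinned, it consists of $U$ alone. Its reported distances come from $Y$ on $U\times U$ and are exact elsewhere. Reading one of its rows costs at most one real anchor.

**Phase II.** We now write $P$ and $Y$ for the reduced instance, which has $n\le70(d+1)k$ points. A reflection argument (Lemma 2) shows that $2k<\delta(P)$ implies the following property.

> $(*)$ Every affine function on $\mathbb R^d$ is nonzero either at no more than one of the points or at more than $4k$ of them.

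The bound is $4k$ rather than $2k$. Locating a single point therefore has a constant-factor margin, even when the global problem has none. We use sampling for the local decisions and exact counts in chosen rows for the global one.

For a multiset $I$ of indices, call $J\subseteq I$ *$\gamma$-large* if $|I\setminus J|\le\gamma k|I|/n$.

*(a) Features.* Draw a multiset $I$ of $m_1=C_d$ uniform anchors. Consider tentative positions $\theta\in(\mathbb R^d)^I$. For an index $i$, let $J_\theta(i)$ be a largest $J\subseteq I$ on which $l\mapsto Y_{li}-\|\theta_l\|^2$ is an affine function of $\theta_l$. Break ties by a fixed order.

Among the labelings $J_\theta(\cdot)$, choose a maximal family whose members differ pairwise at more than $k/100$ indices. Each chosen labeling $J(\cdot)$ defines feature vectors $f_i\in\mathbb R^N$, where $N=2^{m_1}(m_1+1)$. The vector $f_i$ has one block for each subset of $I$. Block $J(i)$ equals $(1,(Y_{li})_{l\in I})$, and the other blocks are zero. Let $\mathcal F$ be the resulting family of feature maps.

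*(b) List.* Draw a fresh multiset $I'$ of $m_2=Cd\log k+C_d$ uniform anchors. Fix $f\in\mathcal F$. For every index $j$ and every $1.2$-large $J\subseteq I'$, consider two conditions on $\Theta\in\mathbb R^{d\times N}$:

- $A_{j,J}$: some $x\in\mathbb R^d$ satisfies $\|\Theta f_i-x\|^2=Y_{ij}$ for all $i\in J$.
- $B_{j,J}$: the point $x=\Theta f_j$ satisfies these equations.

Take one $\Theta$ for each realizable truth assignment to these conditions. Set $q_j=\Theta f_j$ if some $B_{j,J}$ holds, and otherwise take $q_j$ from some true $A_{j,J}$. Add $Q$ to the list if every $q_j$ is defined and the second rule was used at most $k/20$ times. Do this for every $f\in\mathcal F$.

*(c) Pruning.* Delete the members that violate $(*)$, and keep one member of each congruence class. Then simultaneously delete every member whose EDM is within $\rho$-distance $2k$ of another member's EDM.

*(d) Tournament.* While two members remain, select as an anchor a row in which they differ in more than $2k$ entries. Delete all members that disagree with that row of $Y$ in more than $k$ entries.

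**Computational complexity.** We count exact arithmetic operations and comparisons. For fixed $d$, Algorithm 1 takes time polynomial in $T$, as shown in Appendix A.2. The variant in Theorem 3 is polynomial in $d$ as well.

**Limitations.** Uncorrupted distances are assumed exact, and every point must be able to serve as an anchor. Our bound on $C_d$ is doubly exponential in a polynomial of $d$, so Phase II is not intended for practical use. Theorems 2 and 3 involve no such constant.

### 3.1 Theoretical results

**Theorem 1.** *Let $P$ be any configuration in $\mathbb R^d$, and suppose that $\rho(Y,D(P))\le k<\delta(P)/2$. Algorithm 1 selects at most*
$$Cd\log k+C_d$$
*anchors and recovers $P$ exactly with probability at least $0.9$. For fixed $d$, it runs in time polynomial in $T$.*

A majority vote over $O(\log(1/\beta))$ independent runs lowers the failure probability to $\beta$.

**Theorem 2.** *Under the same assumptions, a deterministic algorithm recovers $P$ exactly from at most $(8k+1)(d+1)$ anchors.*

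**Theorem 3.** *Suppose that $\rho(Y,D(P))\le k$ and that every hyperplane misses at least $20(d+1)^2k$ points of $P$. Then $P$ can be recovered exactly, with probability at least $0.9$, from $O(d\log(2dk))$ anchors in $O(Td^2\log(2dk))$ operations.*

**Theorem 4.** *Let $T\ge10k(d+1)$. Suppose that an algorithm selects at most $m$ anchors and succeeds with probability at least $1/2$ on every input allowed in Theorem 1.*

1. *If $k\ge C\log(2d)$, then $m\ge c\,d\log k$.*
2. *If the algorithm is deterministic, then $m\ge(k+1)d$.*
3. *If the anchors are chosen before any row is read, then $m\ge T/(25k)$.*

Theorem 1 includes the incoherent case. Suppose that $D(P)$ has rank $d+2$ and is $\mu$-incoherent. Its column space then contains all affine functions of the points. Summing leverage scores shows that a flat of codimension $r$ misses at least $rT/(\mu(d+2))$ points. Edmonds' packing theorem [16] gives $t=\lfloor T/(\mu(d+2))\rfloor$ disjoint affine bases, and Lemma 1 gives $\delta(P)\ge t/4$. So an outlier fraction of order $1/(\mu d)$ per row is always covered, whatever the condition number.

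## 4 Conclusion

Measuring only anchor rows costs no robustness when the anchors are chosen adaptively. As $k$ grows, the optimal number of anchors is $\Theta(d\log k)$, independently of the number of points, and no central node is needed. Two questions remain open. One is the true size of the additive constant $C_d$. The other is how to extend the guarantee to small dense noise, where a quantitative form of affine independence will be needed.

---

# Supplementary Material

## A Proofs

We use three standard results.

**Fact A (relative approximation [17, 18]).** Let $\mathcal W\subseteq\mathbb R^n$ be a subspace of dimension $V$, and let $k\le n/4$. Call a multiset $I$ of indices *faithful* for $\mathcal W$ if every $w\in\mathcal W$ satisfies
$$\Big|\frac n{|I|}\,\#\{l\in I:w_l\ne0\}-\|w\|_0\Big|\le0.05\max\{\|w\|_0,k\}.$$
The supports of vectors in $\mathcal W$ have VC dimension at most $V$. Hence a uniform sample of size at least $C\frac nk\big(V\log\frac nk+\log\frac1\beta\big)$ is faithful with probability at least $1-\beta$.

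For faithful $I$ and $\gamma\ge1$, we use two consequences:

- If $w$ vanishes on a $\gamma$-large subset of $I$, then $\|w\|_0\le\gamma k/0.95$.
- If $\|w\|_0\le\gamma k$, then the zero set of $w$ in $I$ is $1.05\gamma$-large.

**Fact B (sign conditions [19]).** A family of $S$ polynomials of degree at most $\Lambda$ in $v$ real variables has at most $(CS\Lambda)^v$ realizable sign conditions. A point in each can be computed in $(2S\Lambda)^{O(v)}$ operations. Quantifier elimination over $\mathbb R$ takes polynomial time when the number of variables is fixed.

**Fact C (Bézout inequality [20]).** The common zero set in $\mathbb C^v$ of any family of polynomials of degree at most $\Lambda$ has at most $\Lambda^v$ irreducible components.

### A.1 Technical lemmas

#### A.1.1 Geometric properties

**Lemma 1.** *Let $X$ be $t$-packed in $P$. Suppose that $\rho(D(P),D(Q))\le\sigma$ and $t>4\sigma$. Then $D(P)_{ij}=D(Q)_{ij}$ for all $j$ and all $i$ such that $p_i$ lies in the hull of $X$.*

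*Proof.* Assume $\sigma\ge1$. We first show that the restriction $\Delta$ of $D(Q)-D(P)$ to $X\times X$ is zero.

Write $v_i=(1,p_i)$ in coordinates on the hull of $X$, and set
$$\psi(y)=\log\det\Big(\sum_{i\in X}e^{y_i}v_iv_i^\top\Big)-\frac1t\sum_{i\in X}y_i .$$
For each of the $t$ bases $B$, Cauchy–Binet bounds the determinant below by a positive constant times $\exp(\sum_{i\in B}y_i)$. Taking the geometric mean shows that $\psi$ is bounded below. Its gradient therefore takes arbitrarily small values.

Let $\Pi$ be the orthogonal projector onto the column space of the matrix with rows $e^{y_i/2}v_i^\top$. Then $\partial_i\psi=\Pi_{ii}-1/t$. So we can fix $y$ with $\tau:=\max_i\Pi_{ii}<1/(4\sigma)$. Put $R=\mathrm{Id}-\Pi$ and $G=\operatorname{diag}(e^{y_i/2})$.

Let $\Omega$ be the support of $\Delta$, which avoids the diagonal. If $E$ is symmetric and supported on $\Omega$, then $\|E\|_2\le\sigma\|E\|_\infty$. Every entry of $\Pi E$, $E\Pi$ and $\Pi E\Pi$ is then at most $\sigma\tau\|E\|_\infty$ in absolute value. Thus
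$$\|E-RER\|_\infty\le\tfrac34\|E\|_\infty .\tag{2}$$
It follows that $E\mapsto(RER)|_\Omega$ is invertible on such matrices, and its inverse has norm at most $4$.

Choose $E$ with $(RER)|_\Omega=\Pi|_\Omega$. Then $\|E\|_2\le4\sigma\tau<1$, and $R(\mathrm{Id}+E)R$ vanishes on $\Omega$. With $\Delta'=G\Delta G$, this gives
$$\langle\mathrm{Id}+E,\;R\Delta'R\rangle=0 .$$
For $z$ in the range of $R$, the vector $\lambda=Gz$ satisfies $\sum_i\lambda_i=0$ and $\sum_i\lambda_ip_i=0$. Hence
$$z^\top\Delta'z=-2\Big\|\sum_i\lambda_iq_i\Big\|^2\le0 .$$
So $R\Delta'R$ is negative semidefinite. Since $\mathrm{Id}+E$ is positive definite, $R\Delta'R=0$. Applying (2) to $\Delta'$ gives $\Delta=0$.

Now align $Q$ so that it equals $P$ on $X$. For each $j$, some basis has no disagreement in column $j$, because $t>\sigma$. Thus $p_j$ and $q_j$ have the same foot and height. In particular, $q_i=p_i$ whenever $p_i$ lies in the hull. Equation (1) completes the proof. ∎

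**Lemma 2.** *If $2k<\delta(P)$, then $P$ satisfies $(*)$.*

*Proof.* Suppose that a hyperplane misses $h\ge2$ points. Reflect $\lfloor h/2\rfloor$ of them across it. The distances that change are exactly those between a reflected point and an unreflected point off the hyperplane. Hence $2k<\delta(P)\le\lceil h/2\rceil$, which gives $h>4k$. Nonzero constant functions are covered by taking a hyperplane that misses every point. ∎

#### A.1.2 Analysis of Phase I

**Lemma 3.** *Suppose that, throughout Algorithm 2, every column of $Y$ has at most $s$ outliers in the rows $W$. Then the marked indices are exactly the pinned ones, their rows of $D(P)$ can be computed, and $|W|\le t(d+1)$.*

*Proof.* If $X$ is $t$-packed in $P$, then the true configuration qualifies in Line 2. Conversely, a qualifying $Q$ is within $2s$ of $P$ on $X$, and $t>8s$. Lemma 1, with the roles of $P$ and $Q$ exchanged, shows that the two are congruent on $X$. In each column, at most $s<t/2$ bases contain an outlier. So every majority in Line 3 is correct, and (1) gives the rows of the pinned points.

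We claim that every flat $F$ contains at most $t(\dim F+1)$ anchors. Suppose that adding $j$ violates this for the first time. Then some flat $F\ni p_j$ already contained exactly $t(\dim F+1)$ anchors, and every set of anchors had size at most $t$ times its affine rank. By Edmonds' partition theorem [16], the latter condition implies that the anchors in $F$ split into $t$ affinely independent sets. By counting, each of these is a basis of $F$. So $j$ was pinned and could not have been selected. Taking $F=\mathbb R^d$ gives the bound on $|W|$. ∎

**Lemma 4.** *Draw at most $m$ anchors in sequence. Suppose that each is uniform on a set of size at least $M$ determined by the past. For any integer $s\ge1$, the probability that some column has an outlier in more than $s$ of the draws is at most*
$$mk\Big(\frac{emk}{sM}\Big)^s .$$

*Proof.* There are at most $m$ choices for the first such draw, and then at most $k$ choices for the column. There are at most $\binom ms\le(em/s)^s$ choices for $s$ later draws. Each of these hits an outlier of that column with conditional probability at most $k/M$. ∎

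**Lemma 5.** *Under the assumptions of Theorem 1, with probability at least $0.99$, Phase I uses $O(d\log(2dk))$ anchors and the conclusions of Lemma 3 hold. In that event, the reduced instance $P'$ has at most $70(d+1)k$ points, has at most $k$ outliers per row, and satisfies $\delta(P')>2k$.*

*Proof.* If $s=k$, the hypothesis of Lemma 3 always holds. Otherwise apply Lemma 4 to the first $t(d+1)\le9s(d+1)$ draws. The failure probability is at most $9s(d+1)k\,2^{-s}\le0.01$. Outside this event, the proof of Lemma 3 shows that no further draw occurs.

We have $|U|\le M+t(d+1)\le59(d+1)k$, and there are at most $9(d+1)k$ virtual points. The bound on outliers is immediate.

If no point is pinned, then $P'=P$. Otherwise, suppose that $\rho(D(Q'),D(P'))\le2k$. The virtual points form an $(8k+1)$-packed set, so Lemma 1 shows that their rows agree. Align $Q'$ with $P'$ on them. Define $Q$ to equal $Q'$ on $U$ and $P$ on the pinned points. By (1), $D(Q)-D(P)$ is supported on $U\times U$. It has at most $2k$ nonzero entries per row, so it vanishes. Hence $D(Q')=D(P')$. ∎

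#### A.1.3 Analysis of Phase II

In this subsection, $P$ and $Y$ denote the reduced instance and $k\ge k_0(d)\ge100(d+1)$. We may assume $n\ge2$, so Lemma 2 gives $4k<n\le70(d+1)k$.

Call an index a *coloop* of a configuration if some affine function is nonzero at that point and zero at all the others. There are at most $d+1$ coloops, since these functions are linearly independent.

For a feature map $f$ and an index $j$, let $\mathcal W_{f,j}\subseteq\mathbb R^n$ be spanned by column $j$ of $Y$ and by the products of pairs of coordinates of $f$. Its dimension is at most $N^2+1$. The constant function $1$ is a sum of coordinates of $f$. Therefore $\mathcal W_{f,j}$ contains every polynomial of degree at most two in $f_i$.

**Lemma 6.** *We have $|\mathcal F|\le C_d$. With probability at least $0.97$, there are $f\in\mathcal F$ and $\Theta^\star$ such that $p_i=\Theta^\star f_i$ for all but $k/20$ indices $i$.*

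*Proof.* The label $J_\theta(i)$ is determined by which minors vanish in the matrix with rows $(1,\theta_l,Y_{li}-\|\theta_l\|^2)$. By Fact B, the labelings have at most $(C_dn_1)^{dm_1}$ restrictions to any $n_1$ indices.

Let $L=|\mathcal F|\ge2$, and draw $n_1=\lceil(200n/k)\ln L\rceil$ uniform indices. They fail to distinguish a given pair of chosen labelings with probability at most $L^{-2}$. So some choice of indices distinguishes all pairs. Hence $L\le(C_d\ln L)^{dm_1}$, which gives $L\le C_d$.

For large enough $m_1$, and then large enough $k_0(d)$, each of the following events has probability at least $0.99$.

1. The sample $I$ is faithful for the affine functions of $P$. This is Fact A.
2. The sample $I$ contains no coloop. This fails with probability at most $m_1(d+1)/n$.
3. For all but $k/100$ indices $i$, the set $J^\star(i)$ of anchors in $I$ with an uncorrupted distance to $i$ is $1.1$-large. A given $i$ fails with probability at most $e^{-km_1/(300n)}$, and Markov's inequality applies.

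Assume all three events. Let $\theta$ be the true positions of the anchors, and let $i$ be a non-coloop for which $J^\star(i)$ is $1.1$-large.

On $J^\star(i)$ we have $Y_{li}-\|p_l\|^2=a_i(p_l)$, where $a_i(x)=\|p_i\|^2-2\langle p_i,x\rangle$. So $J=J_\theta(i)$ is also $1.1$-large. Its affine function $a$ agrees with $a_i$ on the $2.2$-large set $J\cap J^\star(i)$. By faithfulness and $(*)$, the difference $a-a_i$ vanishes at all non-coloops, and hence on $I$. Thus the entries $Y_{li}$ with $l\in J$ are uncorrupted.

In the same way, every affine function that vanishes on $\{p_l\}_{l\in J}$ vanishes at $p_i$. So $p_i$ lies in the hull of these points. Fix an affine basis $B\subseteq J$ of this hull, depending only on $J$ and $P$. Then $p_i=\phi_B((Y_{li})_{l\in B})$. Let block $J$ of $\Theta^\star$ be the affine map $\phi_B$.

By maximality, some chosen labeling differs from $J_\theta$ at no more than $k/100$ indices. Its feature map satisfies $p_i=\Theta^\star f_i$ with at most $k/100+k/100+d+1\le k/20$ exceptions. ∎

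**Lemma 7.** *Assume the conclusion of Lemma 6. With probability at least $0.99$, every $Q$ listed in step (b) satisfies $\rho(D(Q),Y)\le1.4k$, and one of them is congruent to $P$.*

*Proof.* Apply Fact A with $\beta=1/(100n|\mathcal F|)$. A sample of size $m_2=Cd\log k+C_d$ is then faithful for all the spaces $\mathcal W_{f,j}$ with probability at least $0.99$. Assume this event. Any vector in one of these spaces that vanishes on a $1.2$-large set has at most $1.3k$ nonzero entries.

For a listed $Q$, the vector $(\|\Theta f_i-q_j\|^2)_i$ therefore differs from column $j$ of $Y$ in at most $1.3k$ places. It differs from column $j$ of $D(Q)$ in at most $k/20$ places. This proves the first claim.

Take $f$ and $\Theta^\star$ from Lemma 6. The vector $(\|\Theta^\star f_i-p_j\|^2-Y_{ij})_i$ has at most $1.05k$ nonzero entries, so its zero set in $I'$ is $1.2$-large. Hence $\Theta^\star$ satisfies some $A_{j,J}$ for every $j$, and some $B_{j,J}$ for all but $k/20$ indices $j$. The representative $\Theta$ with the same truth values therefore produces a listed configuration $Q$.

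Fix $j$, and let $J$ be the set used to define $q_j$. Then $A_{j,J}$ also holds for $\Theta^\star$, say with the point $x$. The vector $(\|p_i-x\|^2)_i$ differs from column $j$ of $D(P)$ in at most $1.3k+0.05k+k$ places. This difference is an affine function of $p_i$, so by $(*)$ it is nonzero in at most one place.

The vectors $(\|\Theta f_i-q_j\|^2)_i$ and $(\|\Theta^\star f_i-x\|^2)_i$ agree on $J$, so they differ in at most $1.3k$ places. Altogether, the $j$-th columns of $D(Q)$ and $D(P)$ differ in at most $1.3k+0.1k+1\le2k$ places. Since this holds for all $j$ and $\delta(P)>2k$, the configuration $Q$ is congruent to $P$. ∎

The next lemma bounds the length of the tournament independently of $k$.

**Lemma 8.** *Fix $f\in\mathcal F$. Let $\mathcal L$ be a family of configurations in $\mathbb R^d$ whose EDMs are at pairwise $\rho$-distance greater than $2k$. Suppose that each $Q\in\mathcal L$ has the following properties:*

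- *$Q$ satisfies $(*)$;*
- *$\rho(D(Q),Y)\le1.4k$;*
- *for some linear map, $q_i$ is the image of $f_i$ for all but $k/20$ indices $i$.*

*Then $|\mathcal L|\le C_d$.*

*Proof.* At the cost of a factor $d+1$, assume that the non-coloops of every member span a flat of the same dimension $r$. For each $Q$, identify this flat isometrically with $\mathbb R^r$.

*Step 1: surrogate columns.* We first note:
$$\text{a nonzero affine function on $\mathbb R^r$ is nonzero at more than $4k$ non-coloops of $Q$.}\tag{3}$$
To see this, extend the function to $\mathbb R^d$. Subtract multiples of the functions that define the coloops, so that it vanishes at every coloop. Its support is nonempty and cannot be a single non-coloop. Now apply $(*)$.

Compose the given linear map with the projection onto $\mathbb R^r$. Since constants are linear in $f_i$, the result is a matrix $\Theta_Q\in\mathbb R^{r\times N}$. Put $u_i=\Theta_Qf_i$. Then $u_i=q_i$ outside a set of at most $0.1k$ indices that includes the coloops.

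For each $j$, there is an affine function $a_j$ on $\mathbb R^r$ with $D(Q)_{ij}=\|q_i\|^2+a_j(q_i)$ for all non-coloops $i$. Define the surrogate column
$$y^Q_j=\big(\|u_i\|^2+a_j(u_i)\big)_i\in\mathcal W_{f,j}.$$
It differs from column $j$ of $D(Q)$ in at most $0.1k$ places, and from column $j$ of $Y$ in at most $1.5k$ places.

*Step 2: an algebraic set of bounded degree.* By Fact A, for each $j$ we can fix a multiset $I_j$ of size at most $C_d$ that is faithful for $\mathcal W_{f,j}$. These multisets are used only in the analysis. For each $1.6$-large $J\subseteq I_j$, let $Z_{j,J}\subseteq\mathbb C^{r\times N}$ be the set of $\Theta$ for which the matrix with rows
$$\big(1,\ (\Theta f_i)^\top,\ (\Theta f_i)^\top(\Theta f_i)-Y_{ij}\big),\qquad i\in J,$$
has rank at most $r+1$. This set is defined by minors of degree at most $d+2$. Taking products of minors shows that
$$Z=\bigcap_j\bigcup_JZ_{j,J}$$
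is defined by polynomials of degree at most $(d+2)2^{\max_j|I_j|}\le C_d$. By Fact C, $Z$ has at most $C_d$ irreducible components.

For each $Q$ and $j$, the subset of $I_j$ on which $y_j^Q$ agrees with $Y$ is $1.6$-large. Hence $\Theta_Q\in Z$.

*Step 3: membership forces agreement.* Suppose that $\Theta_Q\in Z_{j,J}$. We claim that $y_j^Q$ agrees with column $j$ of $Y$ on $J$.

The matrix above is real. So there are a real number $\lambda$ and a real affine function $a$, not both zero, such that
$$\lambda(\|u_i\|^2-Y_{ij})+a(u_i)=0\qquad(i\in J).$$
By faithfulness, this identity fails at no more than $1.7k$ of all $n$ indices. If $\lambda=0$, then $a$ is nonzero at no more than $1.8k$ non-coloops, contradicting (3). So we may take $\lambda=1$. Then $a-a_j$ is nonzero at no more than $1.7k+1.5k+0.1k<4k$ non-coloops. By (3), $a=a_j$, which proves the claim.

*Step 4: one member per component.* Suppose that $\Theta_Q$ and $\Theta_{Q'}$ lie in the same irreducible component of $Z$. For each $j$, irreducibility places this component inside a single $Z_{j,J}$. By Step 3, $y_j^Q-y_j^{Q'}$ vanishes on $J$, so it has at most $1.7k$ nonzero entries. Therefore $\rho(D(Q),D(Q'))\le1.9k$, and so $Q=Q'$. ∎

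### A.2 Proof of main results

**Proof of Theorem 1.** By Lemma 5, it suffices to recover the reduced instance, since all distances outside $U\times U$ are known. If $k<k_0(d)$, that instance has at most $C_d$ rows. It is the only configuration within $k$ of its reported matrix, so exhaustive search finds it.

Otherwise, Lemmas 5–7 hold together with probability at least $0.95$. The true configuration is then on the list. It survives step (c), by Lemma 2 and because $\delta>2k$. By Lemmas 6 and 8, at most $C_d$ members survive. Each round of step (d) deletes at least one of the two members compared, and it never deletes the true one. The total number of anchors is
$$O(d\log(2dk))+m_1+m_2+C_d\le Cd\log k+C_d .$$

It remains to bound the running time for fixed $d$. Note that $k<T$.

In Algorithm 2 we have $|W|=O(\log(2k))$, so there are polynomially many sets $X$. For each $X$, enumerate all lists of $\ell=O(\log(2|W|))$ subsets of $X$ of size at most $d+1$. Treat the coordinates of their members as $O(\ell)$ unknowns. Place each point of $X$ at the majority of its $\ell$ feet, when such a majority exists.

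The feet are rational functions of bounded degree. Hence the signs of $|W|^{O(1)}$ polynomials determine the majorities, the agreements with $Y$, and the affinely independent subsets. By Fact B, we can test one point of every sign condition, using matroid partition [16] to check $t$-packing. The cost for each $X$ is $\exp(O(\log^2(2|W|)))$, which is polynomial in $k$.

This search finds every qualifying $X$. Indeed, such an $X$ is $t$-packed in $P$, and a random one of its bases is corrupted in a given column with probability less than $1/8$. By Chernoff's bound, some list of $\ell$ bases has an uncorrupted majority in every column of $X$. The true coordinates pass the test for that list, and so does every point with the same signs.

In Phase II, the unknowns $\theta$, $\Theta$ and $x$ have bounded dimension. For each $f$ there are at most $2n\,2^{m_2}=k^{O(1)}$ conditions. So Fact B implements steps (a) and (b) in polynomial time. Property $(*)$ is checked by enumerating the flats spanned by the points. The remaining steps compare entries of polynomially many matrices. ∎

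**Proof of Theorem 2.** Run Algorithm 2 with $s=k$ and $M=0$, always selecting the first eligible index. The hypothesis of Lemma 3 holds automatically, so $|W|\le(8k+1)(d+1)$. At termination, every non-anchor is pinned. We therefore know $D(P)$ outside $W\times W$, and we know $Y$ on $W\times W$. The combined matrix is within $k$ of $D(P)$, so it determines $P$. ∎

**Proof of Theorem 3.** Let $M=19(d+1)^2k$. A *run* selects $d+1$ pivots. The first is uniform on all points. Each later pivot is uniform on the points whose height over the previous pivots, computed from $Y$, is nonzero. The run aborts if fewer than $M$ points are eligible, or if the reported distances between pivots do not form a nondegenerate simplex. A completed run places every point at its foot.

Call the pivots *clean* if they are affinely independent and their mutual distances are uncorrupted. Suppose that the current pivots are clean and number at most $d$. They lie in a hyperplane, and at most $dk$ points have a corrupted distance to one of them. So at least $20(d+1)^2k-dk\ge M$ points are eligible. The next pivot keeps the set clean with probability at least $1-dk/M$. A run is thus completed and clean with probability at least $18/19$.

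Perform $L=10\lceil C\log(2dk)\rceil$ independent runs. By Chernoff's bound, with probability at least $0.95$, at most $L/4$ of them abort or are not clean. Apply Lemma 4 with $m=L(d+1)$ and $s=L/10$. Here $emk/(sM)\le0.72$. So with probability at least $0.95$, no column has an outlier in more than $L/10$ draws.

On these events, every pair $(i,j)$ receives its correct distance from at least $L-L/4-2L/10>L/2$ runs. Any entry of $D(P)$ can then be computed by majority in $O(dL)$ operations. Ordinary pivoted Cholesky reconstructs $P$ from $O(dT)$ such entries. Each run costs $O(Td^2)$ operations, so the total is $O(Td^2L)$. ∎

**Proof of Theorem 4.** Take disjoint index sets $G_1,\dots,G_d$, each of size $10k$. Place the points of $G_a$ at $e_a$, except for at most one *flipped* point at $-e_a$. Place all other points at the origin.

Each such configuration contains $8k+1$ disjoint affine bases of $\mathbb R^d$, so $\delta>2k$ by Lemma 1. Squared distances inside $G_a$ are $0$ or $4$. No other distance depends on which points are flipped.

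*Part 1.* Flip an independent uniform $j_a\in G_a$ for each $a$. For every pair inside a set $G_a$, independently exchange the values $0$ and $4$ with probability $1/20$. Some row has more than $k$ outliers with probability at most $10kd\,e^{-k/6}\le0.01$. So the algorithm succeeds on this random input with probability at least $0.49$. Fix its random choices so that this remains true.

Let $q=\lfloor\frac13\log_{19}k\rfloor$ and fix $a$. For $j\in G_a$, let $\mathcal E_j$ be the event that one of the following occurs:

- $j$ is among the first $q$ anchors selected in $G_a$;
- the algorithm stops with at most $q$ anchors in $G_a$ and reports $j$ as the flipped point of $G_a$.

Let $\Pr_0$ denote the same input distribution, except that no point of $G_a$ is flipped. At most $q+1$ of the events $\mathcal E_j$ can occur together, so $\sum_j\Pr_0(\mathcal E_j)\le q+1$.

When $\mathcal E_j$ occurs, this is decided before row $j$ is read. At that time, at most $q$ entries between $j$ and $G_a$ have been seen. Only these entries have different laws under $\Pr_0$ and under $j_a=j$, and each has likelihood ratio at most $19$. Hence
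$$\Pr(\text{success with at most $q$ anchors in }G_a)\le\frac1{10k}\sum_j19^q\,{\Pr}_0(\mathcal E_j)\le\frac{k^{1/3}(q+1)}{10k}\le0.1 .$$

If $m\le dq/2$, then in every execution at least $d/2$ of the sets $G_a$ receive at most $q$ anchors. Summing over $a$ bounds the success probability by $0.2$, a contradiction. So $m>dq/2\ge c\,d\log k$.

*Part 2.* Run the algorithm with no flips and no outliers. Suppose that it selects at most $k$ anchors in some $G_a$. Flip a non-anchor of $G_a$, and report its distances to those anchors as $0$. This input is admissible and produces the same rows, so the algorithm fails on one of the two inputs. Thus every $G_a$ receives at least $k+1$ anchors.

*Part 3.* Use no outliers, permute the indices uniformly at random, and flip a uniform member of $G_1$. The anchors meet $G_1$ with probability at most $10km/T$. If they miss it, the observed rows do not depend on which member was flipped. The success probability is therefore at most $10km/T+1/(10k)$. For this to be at least $1/2$, we need $m\ge T/(25k)$. ∎
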